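# A Short Proof of Classical Solvability for Nonautonomous Riccati Equations in Parabolic Boundary Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of a theorem of Acquistapace and Terreni on the finite horizon linear-quadratic problem for nonautonomous parabolic equations with boundary control. Under their hypotheses (parabolic estimates for the evolution operator, Hölder continuous data, and a closedness condition involving the final weight), the optimal cost operator is continuously differentiable in norm before the final time and solves the differential Riccati equation. The proof does not differentiate the optimal state operator and uses no semigroup theory in spaces of operators. We also recover the behavior at the final time and the weighted Hölder regularity of the optimal pair.

## Introduction

Let $H$ and $U$ be complex Hilbert spaces and let $T>0$. Given $s\in[0,T[$ and $x\in H$, consider the problem of minimizing

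$$
\int_s^T\{(M(t)y(t)\mid y(t))+(N(t)u(t)\mid u(t))\}\,dt+(P_Ty(T)\mid y(T)) \tag{0.1}
$$

over $u\in L^2(s,T;U)$, where

$$
y(t)=U(t,s)x-\int_s^tU(t,r)A(r)G(r)u(r)\,dr. \tag{0.2}
$$

Here $U(t,s)$ is the evolution operator of a parabolic family $\{A(t)\}$ with variable domains, and $G(t)$ lifts boundary data to the interior. The associated Riccati equation is

$$
\begin{cases}
P'(t)+A(t)^*P(t)+P(t)A(t)=-M(t)+P(t)A(t)G(t)N(t)^{-1}G(t)^*A(t)^*P(t),\\
P(T)=P_T .
\end{cases}\tag{0.3}
$$

For autonomous systems the variational approach to this problem is due to Lasiecka and Triggiani [LT1], [LT2]. Flandoli [F] showed that an optimal control need not exist for arbitrary $P_T$. The nonautonomous problem with a smoothing final weight was solved in [AFT]. Acquistapace and Terreni [AT2], [AT3] removed the smoothing assumption and proved that the optimal cost operator $P(t)$ solves (0.3) in the operator norm. The recent uniqueness theorem of Acquistapace and Bartaloni [AB] takes existence from those two papers, and we know of no other proof in this generality.

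The argument of [AT2] differentiates the optimal state operator $\varphi(t,s)$ with respect to the initial time. This requires resolvent kernels and spaces of singular functions, and the proofs are deferred to a separate paper. The argument then uses the fact that $X\mapsto A(t)^*X+XA(t)$ defines a parabolic family $\Lambda(t)$ in the space of self-adjoint operators, together with the regularity theory of [AT1] for nondense domains.

Without these tools we prove the following, under Hypotheses 1.1–1.7 below.

1. $P$ is continuously differentiable in norm on $[0,T[$, $P(t)$ belongs to the domain of $\Lambda(t)$, and (0.3) holds in $\mathcal L(H)$ on $[0,T[$ (Theorem 6.1). This is the main theorem of [AT2], namely its Theorem 8.2.
2. $P(t)\to P_T$ strongly as $t\to T^-$. If the operator in Hypothesis 1.7 is closed, as in [AT2], the convergence is in norm exactly when $P_T\in\overline{D_{\Lambda(T)}}$ (Theorem 6.2).
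3. The optimal pair satisfies weighted Hölder estimates (Theorem 3.2). One bound in [AT2, Theorem 4.3(ii)] is stated uniformly in the initial time. Our version of it is not uniform, and Section 7 shows that it cannot be.

The proof rests on two observations. First, it is enough to differentiate the scalar function $r\mapsto(P(r)z(r)\mid z(r))$ from the right along an *uncontrolled* trajectory $z$. This gives the integral Riccati equation, in which $\varphi$ no longer appears, and that equation makes the quadratic term Hölder continuous. Second, $\partial_tU(t,s)$ and $\partial_sU(t,s)$ are each of size $(t-s)^{-1}$, but their sum has an integrable singularity. One integration in $t$ then differentiates the integral equation in norm.

Several ingredients are borrowed. The variational setting and the formula for $P$ come from [LT1], [LT2], [AT2], and the definition of $\Lambda(t)$ from [D], [AT2]. Treating (0.3) as a linear equation with a Hölder continuous right-hand side is also the last step of [AT2]. The equivalence of several integral forms of (0.3) is shown in [AB, Lemma 2.3]. Freezing coefficients and subtracting the value of a Hölder function at a singularity are classical devices of Sobolevskii and Tanabe. We do not reprove the differentiability of $\varphi$, which is not needed, and we do not discuss uniqueness.

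Section 1 lists the assumptions. Sections 2 and 3 treat the state equation and the optimal pair, and Section 4 derives the integral Riccati equation. Section 5 contains the linear regularity result, Section 6 the main theorems, and Section 7 the example.

We write $|\cdot|$ for norms of vectors and $\|\cdot\|$ for operator norms. The spaces of bounded self-adjoint and of bounded nonnegative operators on $H$ are $\Sigma(H)$ and $\Sigma^+(H)$. Unless otherwise stated, constants $c$ depend only on the data of the problem, and not on $s$ or $x$.

## 1. Assumptions

**Hypothesis 1.1.** The operators $A(t)$, $t\in[0,T]$, are closed and densely defined in $H$. For some $\theta\in\,]\pi/2,\pi[$,

$$
\|(\lambda-A(t))^{-1}\|\le c(1+|\lambda|)^{-1}\qquad\text{if }\lambda=0\text{ or }|\arg\lambda|\le\theta .
$$

**Hypothesis 1.2.** There are $\rho,\mu\in\,]0,1]$, with $\delta:=\rho+\mu-1\in\,]0,\frac12[$, such that for the same $\lambda$

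$$
\|A(t)(\lambda-A(t))^{-1}[A(t)^{-1}-A(s)^{-1}]\|\le c|t-s|^\mu(1+|\lambda|)^{-\rho}.
$$

The family $\{A(t)^*\}$ satisfies the same inequality.

Under these assumptions $\{A(t)\}$ has an evolution operator [AT1], [A]. This is a strongly continuous family $U(t,s)$, $0\le s\le t\le T$, with $U(s,s)=1$, $U(t,r)U(r,s)=U(t,s)$, and $\partial_tU(t,s)x=A(t)U(t,s)x$ for $t>s$ and $x\in H$. For $\eta,\gamma\in[0,1]$ put

$$
U_{\eta,\gamma}(t,s)=[-A(t)]^\eta U(t,s)[-A(s)]^{-\gamma},\qquad
U^\#_{\eta,\gamma}(t,s)=[-A(s)^*]^\eta U(t,s)^*[-A(t)^*]^{-\gamma}.
$$

**Hypothesis 1.3.** For $s<t$,

$$
\|U_{\eta,\gamma}(t,s)\|+\|U^\#_{\eta,\gamma}(t,s)\|\le c_{\eta\gamma}[1+(t-s)^{\gamma-\eta}].
$$

**Hypothesis 1.4.** For $s<\tau\le t$ and $s\le\sigma<t$,

$$
\begin{aligned}
\|U_{\eta,\gamma}(t,s)-U_{\eta,\gamma}(\tau,s)\|&\le c_{\eta\gamma}(t-\tau)^\delta[1+(\tau-s)^{\gamma-\eta-\delta}],\\
\|U^\#_{\eta,\gamma}(t,\sigma)-U^\#_{\eta,\gamma}(t,s)\|&\le c_{\eta\gamma}(\sigma-s)^\delta[1+(t-\sigma)^{\gamma-\eta-\delta}].
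\end{aligned}
$$

**Hypothesis 1.5.** For some $\alpha\in\,]\delta,\frac12[$, the function $\Gamma(t):=[-A(t)]^\alpha G(t)$ belongs to $C^\delta([0,T],\mathcal L(U,H))$.

**Hypothesis 1.6.** $M\in C^\delta([0,T],\Sigma^+(H))$, $N\in C^\delta([0,T],\Sigma^+(U))$, and $N(t)\ge\nu>0$.

**Hypothesis 1.7.** $P_T\in\Sigma^+(H)$, and $P_T^{1/2}L_T$ is closable, where $L_T$ is defined in (2.5). We denote its closure by $C$.

**Remark 1.8.** (i) These are the assumptions of [AT2], except that $P_T^{1/2}L_T$ is assumed closed there. The extension to the closable case is indicated in [AT2, Remark 3.2]. It requires no extra work here.

(ii) The family $\{A(T-t)^*\}$ also has an evolution operator $\widetilde U$. The function $r\mapsto(U(r,s)x\mid\widetilde U(T-r,T-t)x')$ has zero derivative on $]s,t[$, so $U(t,s)^*=\widetilde U(T-s,T-t)$. Hence $U^*$ is strongly continuous and $\partial_sU(t,s)^*=-A(s)^*U(t,s)^*$.

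By Hypothesis 1.4 with $\eta=1$, $\gamma=0$, both derivatives exist in norm. Factoring $U(t,s)$ through a fixed intermediate time shows that they are jointly continuous. Thus $U$ is of class $C^1$ in norm on $\{s<t\}$, and

$$
\|U(t,s)\|\le c,\qquad \|\partial_tU(t,s)\|+\|\partial_sU(t,s)\|\le c(t-s)^{-1}, \tag{1.1}
$$

$$
\partial_sU(t,s)x=-U(t,s)A(s)x\qquad\text{for }x\in D_{A(s)}. \tag{1.2}
$$

## 2. The State Equation

The formal expressions $-G(r)^*A(r)^*$ and $-U(t,r)A(r)G(r)$ stand for

$$
B^*(r):=\Gamma(r)^*[-A(r)^*]^{1-\alpha},\qquad S(t,r):=[B^*(r)U(t,r)^*]^*\quad(r<t).
$$

Clearly $S(t,q)=U(t,r)S(r,q)$ for $q<r\le t$. Hypotheses 1.3–1.5 give

$$
\|S(t,r)\|\le c(t-r)^{\alpha-1},\qquad \|A(T)^{-1}S(T,r)\|\le c, \tag{2.1}
$$

$$
\|S(t,r)-S(t,q)\|\le c(r-q)^\delta(t-r)^{\alpha-1-\delta}\qquad(q\le r<t). \tag{2.2}
$$

Factoring through the midpoint of $[r,t]$ and using (1.1), we also get $\|\partial_tS(t,r)\|\le c(t-r)^{\alpha-2}$.

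Controls defined on $[s,T]$ are extended by zero to $[0,T]$. The state equation reads

$$
y=U(\cdot,s)x+Lu,\qquad (Lu)(t):=\int_0^tS(t,r)u(r)\,dr. \tag{2.3}
$$

By Young's inequality, $L$ is bounded from $L^2(0,T;U)$ to $L^2(0,T;H)$. If $|u|\le m$ on $[0,t]$ and $\tau\le t$, then

$$
|Lu(t)-Lu(\tau)|\le cm\Big[\int_\tau^t(t-r)^{\alpha-1}dr+\int_\tau^t\!\!\int_0^\tau(q-r)^{\alpha-2}dr\,dq\Big]\le cm(t-\tau)^\alpha. \tag{2.4}
$$

The value of $Lu$ at $T$ is defined by

$$
L_Tu:=A(T)\int_0^TA(T)^{-1}S(T,r)u(r)\,dr, \tag{2.5}
$$

for those $u\in L^2(0,T;U)$ for which the integral lies in $D_{A(T)}$. By (2.1), $L_T$ is closed. Its domain contains every $u$ vanishing near $T$, and for such $u$ we have $L_Tu=\int_0^TS(T,r)u(r)\,dr$. In particular $C$ is densely defined.

The admissible controls form the space $X_s:=\{u\in D(C):u=0\text{ on }[0,s]\}$, and the precise form of (0.1) is

$$
J_s(x,u)=\int_s^T\{(My\mid y)+(Nu\mid u)\}\,dt+|\zeta|^2,\qquad \zeta:=P_T^{1/2}U(T,s)x+Cu.
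$$

Thus $\zeta$ represents $P_T^{1/2}y(T)$.

## 3. The Optimal Pair

Hypotheses 1.1–1.7 are in force from now on.

**Proposition 3.1.** *The functional $J_s(x,\cdot)$ has a unique minimizer $u\in X_s$. The corresponding triple $(y,u,\zeta)$ is linear in $x$ and is characterized by*

$$
\int_s^T\{(My\mid Lv)+(Nu\mid v)\}\,dt+(\zeta\mid Cv)=0\qquad\forall v\in X_s. \tag{3.1}
$$

*Moreover,*

$$
\|u\|_{L^2}+\|y\|_{L^2}+|\zeta|\le c|x|. \tag{3.2}
$$

*Proof.* Since $N\ge\nu$ and $C$ is closed, the vectors $(M^{1/2}Lv,N^{1/2}v,Cv)$ with $v\in X_s$ form a closed subspace of $L^2(s,T;H)\times L^2(s,T;U)\times H$, and each of them determines $v$. Minimizing $J_s$ amounts to projecting $-(M^{1/2}U(\cdot,s)x,\,0,\,P_T^{1/2}U(T,s)x)$ onto this subspace, and (3.1) is the orthogonality relation. Estimate (3.2) follows from $J_s(x,u)\le J_s(x,0)\le c|x|^2$ and (2.3). ∎

To the optimal triple we attach the adjoint state

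$$
p(t):=U(T,t)^*P_T^{1/2}\zeta+\int_t^TU(r,t)^*M(r)y(r)\,dr. \tag{3.3}
$$

**Theorem 3.2.** *The optimal $u$ and $y$ are continuous on $[s,T[$. For $s\le t<T$,*

$$
|u(t)|+|[-A(t)^*]^{1-\alpha}p(t)|\le c(T-t)^{\alpha-1}|x|,\qquad |y(t)|\le c(T-t)^{2\alpha-1}|x|, \tag{3.4}
$$

$$
N(t)u(t)=-B^*(t)p(t). \tag{3.5}
$$

*For $s<\tau\le t<T$,*

$$
\begin{aligned}
|u(t)-u(\tau)|&\le c(t-\tau)^\delta(T-t)^{\alpha-1-\delta}|x|,\\
|y(t)-y(\tau)|&\le c(t-\tau)^\alpha[(\tau-s)^{-\alpha}+(T-t)^{\alpha-1}]\,|x|.
\end{aligned}\tag{3.6}
$$

*Proof.* Testing (3.1) with controls that vanish near $T$ gives, for almost every $t$,

$$
-N(t)u(t)=S(T,t)^*P_T^{1/2}\zeta+\int_t^TS(r,t)^*M(r)y(r)\,dr. \tag{3.7}
$$

Since $0<\alpha<\frac12$, scaling shows that

$$
\int_{\mathbb R}|t-r|^{\alpha-1}|r-q|^{\alpha-1}dr=c|t-q|^{2\alpha-1}. \tag{3.8}
$$

Put $f=|u|$ and $\omega(t)=(T-t)^{\alpha-1}$. Inserting (2.3) into (3.7), we obtain

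$$
f(t)\le c|x|\omega(t)+c\int_s^T|t-q|^{2\alpha-1}f(q)\,dq .
$$

For every $\varepsilon>0$ we have $|t-q|^{2\alpha-1}\le\varepsilon^\alpha|t-q|^{\alpha-1}+\varepsilon^{2\alpha-1}$. Also $\|f\|_{L^1}\le c|x|$ by (3.2). Therefore

$$
f\le c_\varepsilon|x|\omega+Rf,\qquad Rg(t):=c\,\varepsilon^\alpha\int_s^T|t-q|^{\alpha-1}g(q)\,dq .
$$

By (3.8) we can fix $\varepsilon$, independently of $s$ and $x$, so that $R\omega\le\omega/2$ and $R$ has norm at most $1/2$ on $L^1(s,T)$. As $R$ preserves order, iteration gives $f\le2c_\varepsilon|x|\omega+R^nf$, and $R^nf\to0$ in $L^1$. This proves the bound for $u$ almost everywhere.

The bound for $y$ follows from (2.3) and (3.8), and its continuity from (2.4). We may now apply the closed operator $[-A(t)^*]^{1-\alpha}$ under the integral sign in (3.3). This yields the bound for $p$, and shows that the right-hand side of (3.7) equals $B^*(t)p(t)$ for every $t\in[s,T[$.

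By (2.1), (2.2) and the bound for $y$, the increment of this right-hand side between $\tau$ and $t$ is at most $c|x|$ times

$$
(t-\tau)^\delta\Big[(T-t)^{\alpha-1-\delta}+\int_t^T(r-t)^{\alpha-1-\delta}(T-r)^{2\alpha-1}dr\Big]+(t-\tau)^\alpha(T-t)^{2\alpha-1}.
$$

Since $\delta<\alpha$, this is at most $c(t-\tau)^\delta(T-t)^{\alpha-1-\delta}$, also when $\tau=s$. As $N^{-1}\in C^\delta$, the control has a continuous representative satisfying (3.4), (3.5) and the first estimate in (3.6).

The second estimate follows from (2.4) and from the bound
$\|U(t,s)-U(\tau,s)\|\le c\log\frac{t-s}{\tau-s}\le c(t-\tau)^\alpha(\tau-s)^{-\alpha}$, which is a consequence of (1.1). ∎

## 4. The Operator $P(t)$

Define $P(s)x:=p(s)$, that is,

$$
P(s)x=U(T,s)^*P_T^{1/2}\zeta+\int_s^TU(r,s)^*M(r)y(r)\,dr, \tag{4.1}
$$

where $(y,u,\zeta)$ is optimal for $(s,x)$. This is the operator (5.7) of [AT2]. Set

$$
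K(t):=B^*(t)P(t),\qquad F(t):=M(t)-K(t)^*N(t)^{-1}K(t).
$$

The right-hand side of (0.3) is, by definition, $-F(t)$.

**Proposition 4.1.** *We have $P(s)\in\Sigma^+(H)$, $\|P(s)\|\le c$, and $(P(s)x\mid x)=\min J_s(x,\cdot)$. For $0\le q<t<T$,*

$$
\|[-A(t)^*]^{1-\alpha}P(t)\|+\|K(t)\|+\|S(t,q)^*P(t)\|\le c(T-t)^{\alpha-1}, \tag{4.2}
$$

*and the first two bounds also hold at $t=0$. Along an optimal trajectory starting at time $s$,*

$$
p(t)=P(t)y(t),\qquad u(t)=-N(t)^{-1}K(t)y(t)\qquad(s\le t<T). \tag{4.3}
$$

*Proof.* By Proposition 3.1, $P(s)$ is linear and uniformly bounded. Take the inner product of (4.1) with $x$ and add (3.1) with $v=u$. This gives $(P(s)x\mid x)=J_s(x,u)\ge0$. Since $H$ is complex, $P(s)$ is self-adjoint.

The first two bounds in (4.2) follow from (3.4) at the initial time. The third follows from the first and Hypothesis 1.3 with $\eta=\gamma=1-\alpha$.

Let $s<t<T$. The control $u\mathbf 1_{[s,t]}$ vanishes near $T$, so $u\mathbf 1_{[t,T]}\in X_t$. Because $S(r,q)=U(r,t)S(t,q)$ for $q<t\le r$, the latter control, started from $y(t)$ at time $t$, produces the same $y$ on $[t,T[$ and the same $\zeta$. It satisfies (3.1) on $X_t\subset X_s$, and so it is optimal. Thus $p(t)=P(t)y(t)$, and the feedback formula follows from (3.5). ∎

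**Proposition 4.2.** *For $0\le s\le\tau<T$ and $x,x'\in H$,*

$$
(P(s)x\mid x')=(P(\tau)U(\tau,s)x\mid U(\tau,s)x')+\int_s^\tau(F(r)U(r,s)x\mid U(r,s)x')\,dr. \tag{4.4}
$$

*Proof.* Constants may depend on $\tau$. Let $(y,u)$ be optimal for $(s,x)$, put $z=U(\cdot,s)x$, and let $s<t\le\tau$. By (3.4) and (2.4), $|u|+|y|\le c|x|$ on $[s,\tau]$, and $|y(t)-z(t)|\le c(t-s)^\alpha|x|$. By (3.3) and (4.3),

$$
p(q)=U(t,q)^*P(t)y(t)+\int_q^tU(r,q)^*M(r)y(r)\,dr\qquad(s\le q\le t). \tag{4.5}
$$

Take $q=s$ and pair with $x$. Since $y(t)-z(t)=\int_s^tS(t,q)u(q)\,dq$, we find

$$
(P(s)x\mid x)-(P(t)z(t)\mid z(t))=\int_s^t\big\{(M(q)y(q)\mid z(q))+(u(q)\mid S(t,q)^*P(t)z(t))\big\}\,dq .
$$

Next apply $B^*(q)$ to (4.5) for $q<t$. By (3.5), (2.1) and (4.2),

$$
\begin{aligned}
S(t,q)^*P(t)z(t)&=-N(q)u(q)-\int_q^tS(r,q)^*M(r)y(r)\,dr-S(t,q)^*P(t)[y(t)-z(t)]\\
&=-N(q)u(q)+O\big((t-s)^\alpha|x|\big).
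\end{aligned}
$$

Consequently

$$
(P(t)z(t)\mid z(t))-(P(s)x\mid x)=\int_s^t\{(Nu\mid u)-(My\mid z)\}\,dq+O\big((t-s)^{1+\alpha}|x|^2\big).
$$

After division by $t-s$, the right-hand side is bounded by $c|x|^2$. By (4.3) and the continuity of $u$ and $y$, it tends to $-(F(s)x\mid x)$ as $t\to s^+$.

Apply this with $(r,z(r))$ in place of $(s,x)$. It shows that $r\mapsto(P(r)z(r)\mid z(r))$ is Lipschitz continuous on $[s,\tau]$, with right derivative $-(F(r)z(r)\mid z(r))$. A Lipschitz function is the integral of its derivative, which in particular is measurable. This proves (4.4) for $x'=x$, and polarization gives the general case. ∎

**Proposition 4.3.** *The functions $K$ and $F$ are $\delta$-Hölder continuous in norm on compact subintervals of $[0,T[$.*

*Proof.* Fix $\tau<T$, on which constants may depend. By (4.2), $F$ is bounded on $[0,\tau]$. For $s<\tau$, take $x'=[-A(s)]^{1-\alpha}\xi$ in (4.4), so that $U(r,s)x'=U^\#_{1-\alpha,0}(r,s)^*\xi$. Given $v\in U$, let $\xi$ tend to $\Gamma(s)v$ within the dense domain of $[-A(s)]^{1-\alpha}$. By (4.2) and dominated convergence,

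$$
(K(s)x\mid v)=(P(\tau)U(\tau,s)x\mid S(\tau,s)v)+\int_s^\tau(F(r)U(r,s)x\mid S(r,s)v)\,dr. \tag{4.6}
$$

For $s<\sigma<r$ and $Y\in\mathcal L(H)$, estimates (2.1), (2.2) and Hypothesis 1.4 with $\eta=\gamma=0$ give

$$
\|S(r,\sigma)^*YU(r,\sigma)-S(r,s)^*YU(r,s)\|\le c\|Y\|(\sigma-s)^\delta(r-\sigma)^{\alpha-1-\delta}.
$$

The last factor is integrable because $\delta<\alpha$. The part of the integral in (4.6) over $[s,\sigma]$ is at most $c(\sigma-s)^\alpha|x||v|$. Hence

$$
\|K(\sigma)-K(s)\|\le c(\sigma-s)^\delta(\tau-\sigma)^{\alpha-1-\delta}\qquad(s<\sigma<\tau).
$$

Since $\tau<T$ is arbitrary, the claim follows for $K$, and then for $F$ by Hypothesis 1.6. ∎

## 5. The Operators $\Lambda(t)$

Let $D_{\Lambda(t)}$ be the set of $X\in\Sigma(H)$ for which the form

$$
(XA(t)x\mid x')+(Xx\mid A(t)x'),\qquad x,x'\in D_{A(t)},
$$

extends to a bounded form on $H\times H$. We denote by $\Lambda(t)X\in\Sigma(H)$ the operator representing this extension.

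The next lemma says that, at small scales, $U(t,s)$ nearly depends on $t-s$ alone. Sharper estimates belong to the linear theory (compare [AT2, Lemma 6.7]), but any $\kappa>0$ is enough for us.

**Lemma 5.1.** *Let $0\le s<t\le T$ and $\kappa=\delta^2/2$. Then*

(i) $\|U(t,s)-e^{(t-s)A(\sigma)}\|\le c(t-s)^\delta$ *for* $s\le\sigma\le t$;

(ii) $\|(\partial_t+\partial_s)U(t,s)\|\le c(t-s)^{\kappa-1}$.

*Proof.* (i) With $R_\sigma=(\lambda-A(\sigma))^{-1}$ we have

$$
R_\sigma-R_r=A(\sigma)R_\sigma[A(r)^{-1}-A(\sigma)^{-1}]A(r)R_r .
$$

Represent the semigroups at time $h>0$ by Dunford integrals over the rays $\arg\lambda=\pm\theta$, $|\lambda|\ge1/h$, joined by an arc of radius $1/h$. Hypotheses 1.1 and 1.2 give

$$
\|A(\sigma)e^{hA(\sigma)}[A(\sigma)^{-1}-A(r)^{-1}]\|+\|e^{hA(\sigma)}-e^{hA(r)}\|\le c|\sigma-r|^\mu h^{\rho-1}. \tag{5.1}
$$

Therefore

$$
\frac{d}{dr}\,e^{(t-r)A(s)}U(r,s)=A(s)e^{(t-r)A(s)}[A(s)^{-1}-A(r)^{-1}]A(r)U(r,s)
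$$

has norm at most $c(t-r)^{\rho-1}(r-s)^{\mu-1}$. Integration over $]s,t[$ proves (i) for $\sigma=s$. The general case follows from the second term in (5.1).

(ii) Put $\ell=t-s$ and let $0<h\le\ell/2$. By (i), both $U(t,s+h)$ and $U(t-h,s)$ are within $c\ell^\delta$ of $e^{(\ell-h)A(s+h)}$. On the other hand, Taylor's formula and Hypothesis 1.4 with $\eta=1$, $\gamma=0$ give

$$
U(t,s+h)-U(t-h,s)=h(\partial_t+\partial_s)U(t,s)+O(h^{1+\delta}\ell^{-1-\delta}).
$$

Thus $\|(\partial_t+\partial_s)U(t,s)\|\le c(\ell^\delta h^{-1}+h^\delta\ell^{-1-\delta})$. Choose $h=\frac\ell2(\ell/T)^{\delta/2}$. ∎

**Proposition 5.2.** *Let $0<\tau\le T$, $X\in\Sigma(H)$ and $\Phi\in C^\delta([0,\tau],\Sigma(H))$. Define*

$$
Q(s)=U(\tau,s)^*XU(\tau,s)+\int_s^\tau U(r,s)^*\Phi(r)U(r,s)\,dr .
$$

*Then $Q\in C^1([0,\tau[,\Sigma(H))$. For $s<\tau$ we have $Q(s)\in D_{\Lambda(s)}$ and $Q'(s)+\Lambda(s)Q(s)=-\Phi(s)$.*

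*Proof.* Write $E(r,s)Y=U(r,s)^*YU(r,s)$. As a function with values in $\mathcal L(\Sigma(H))$, $E$ is of class $C^1$ on $\{s<r\}$. By (1.1) and Lemma 5.1(ii),

$$
\|E\|\le c,\qquad\|\partial_sE\|\le c(r-s)^{-1},\qquad\|(\partial_r+\partial_s)E\|\le c(r-s)^{\kappa-1}.
$$

Define $Q_\varepsilon$ on $[0,\tau-\varepsilon]$ like $Q$, but integrating over $[s+\varepsilon,\tau]$. Then $\|Q_\varepsilon-Q\|\le c\varepsilon$, and $Q_\varepsilon$ is of class $C^1$ with

$$
Q_\varepsilon'(s)=\partial_sE(\tau,s)X+\int_{s+\varepsilon}^\tau\partial_sE(r,s)\Phi(r)\,dr-E(s+\varepsilon,s)\Phi(s+\varepsilon). \tag{5.2}
$$

Decompose the integrand as

$$
\partial_sE\,[\Phi(r)-\Phi(s)]+(\partial_r+\partial_s)E\,\Phi(s)-\partial_rE\,\Phi(s),
$$

and integrate the last term in $r$. This gives

$$
\begin{aligned}
Q_\varepsilon'(s)={}&\partial_sE(\tau,s)X-E(\tau,s)\Phi(s)-E(s+\varepsilon,s)[\Phi(s+\varepsilon)-\Phi(s)]\\
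&+\int_{s+\varepsilon}^\tau\big\{\partial_sE(r,s)[\Phi(r)-\Phi(s)]+(\partial_r+\partial_s)E(r,s)\Phi(s)\big\}\,dr .
\end{aligned}
$$

The third term is $O(\varepsilon^\delta)$ and the integrand is $O((r-s)^{\kappa-1})$. Hence $Q_\varepsilon'$ converges in norm, uniformly on compact subsets of $[0,\tau[$. It follows that $Q$ is of class $C^1$ and $Q_\varepsilon'\to Q'$.

For $x,x'\in D_{A(s)}$, formulas (5.2) and (1.2) give

$$
(Q_\varepsilon'(s)x\mid x')+(Q_\varepsilon(s)A(s)x\mid x')+(Q_\varepsilon(s)x\mid A(s)x')=-(\Phi(s+\varepsilon)U(s+\varepsilon,s)x\mid U(s+\varepsilon,s)x').
$$

Letting $\varepsilon\to0$, we see that the form defining $\Lambda(s)Q(s)$ is represented by the bounded operator $-Q'(s)-\Phi(s)$. ∎

## 6. The Riccati Equation

**Theorem 6.1.** *Under Hypotheses 1.1–1.7, the function $P$ defined by (4.1) belongs to $C^1([0,T[,\Sigma(H))$. For every $t\in[0,T[$ we have $P(t)\in D_{\Lambda(t)}$ and*

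$$
P'(t)+\Lambda(t)P(t)=-M(t)+K(t)^*N(t)^{-1}K(t),
$$

*where $K(t)=-G(t)^*A(t)^*P(t)\in\mathcal L(H,U)$. Every term of this equation is continuous in norm on $[0,T[$.*

*Proof.* Fix $\tau\in\,]0,T[$. By Proposition 4.3, $F\in C^\delta([0,\tau],\Sigma(H))$. By Proposition 4.2, $P$ coincides on $[0,\tau]$ with the function $Q$ of Proposition 5.2 for $X=P(\tau)$ and $\Phi=F$. That proposition gives the assertions on $[0,\tau[$, and $\tau$ is arbitrary. ∎

It remains to examine the final condition.

**Theorem 6.2.** *Assume Hypotheses 1.1–1.7 and let $s\to T^-$.*

(i) *$P(s)x\to P_Tx$ for every $x\in H$.*

(ii) *If $P(s)\to P_T$ in norm, then $P_T\in\overline{D_{\Lambda(T)}}$. The converse holds if $P_T^{1/2}L_T$ is closed.*

*Proof.* Let $(y_s,u_s,\zeta_s)$ be optimal for $(s,x)$, and write $\zeta_s=Z_sx$. By (3.2) and (4.1), $\|Z_s\|\le c$ and

$$
\|P(s)-U(T,s)^*P_T^{1/2}Z_s\|\le c(T-s)^{1/2}. \tag{6.1}
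$$

(i) The controls $u_s$ are bounded in $L^2$ and supported in $[s,T]$. Hence $(Cu_s\mid\xi)=(u_s\mid C^*\xi)_{L^2}\to0$ for every $\xi$ in the dense subspace $D(C^*)$. Since $Cu_s$ is bounded, it tends weakly to $0$, and so $\zeta_s\rightharpoonup P_T^{1/2}x$. Also

$$
|\zeta_s|^2\le J_s(x,0)\to|P_T^{1/2}x|^2 .
$$

Thus $\zeta_s\to P_T^{1/2}x$ strongly, and (i) follows from (6.1).

(ii) Write $A=A(T)$ and $X_h=e^{hA^*}Xe^{hA}$. Let $\mathcal I$ be the norm closure of $\{YA^{-1}:Y\in\mathcal L(H)\}$. It contains every operator $Ye^{hA}$ with $h>0$. Since $\|A^{-1}(e^{hA}-1)\|\le ch$, every $X\in\mathcal I$ satisfies $Xe^{hA}\to X$ in norm as $h\to0$.

If $X\in\mathcal I$ is self-adjoint, it follows that $X_h\to X$ in norm, and $X_h\in D_{\Lambda(T)}$. Conversely, if $X\in D_{\Lambda(T)}$, differentiating $(X_hx\mid x')$ in $h$ gives $\|X_h-X\|\le ch\|\Lambda(T)X\|$, so $X\in\mathcal I$. Hence

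$$
\overline{D_{\Lambda(T)}}=\mathcal I\cap\Sigma(H).
$$

By (6.1), Lemma 5.1(i) and the self-adjointness of $P(s)$,

$$
P(s)=Z_s^*P_T^{1/2}e^{(T-s)A}+o(1)\quad\text{in norm}.
$$

So any norm limit of $P(s)$ belongs to $\mathcal I$.

Now suppose that $P_T\in\mathcal I$ and that $C=P_T^{1/2}L_T$. Since $L_T$ is closed, the closed graph theorem gives $|L_Tu|\le c(\|u\|_{L^2}+|Cu|)$ on $D(C)$. By (3.2) and (2.1), the operators $Y_sx:=L_Tu_s$ satisfy

$$
\|Y_s\|\le c,\qquad\|A^{-1}Y_s\|\le c(T-s)^{1/2}.
$$

Consequently $\|XY_s\|\to0$ for every $X\in\mathcal I$, and in particular for $X=P_T$. Since $P_T^{1/2}Z_s=P_TU(T,s)+P_TY_s$, estimate (6.1) and Lemma 5.1(i) yield

$$
P(s)=e^{(T-s)A^*}P_Te^{(T-s)A}+o(1)\to P_T\quad\text{in norm}.\qquad∎
$$

## 7. An Example

Theorem 3.2 places the optimal pair in the weighted Hölder spaces of [AT2, Theorem 4.3]. The resulting bounds are independent of $s$, except for the norms of the state on $[s,(s+T)/2]$, which carry the factor $(T-s)^{2\alpha-1}$. The following example shows that some dependence on $s$ is unavoidable there.

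Take $T=1$, $H=\bigoplus_{n\ge1}\mathbb C^2$, $U=\ell^2$, $M=0$, $N=1$ and $P_T=1$. With $\varepsilon_n=n^{\alpha-1/2}$, let the $n$th block evolve by

$$
y_1'=-ny_1+n^{1-\alpha}u,\qquad y_2'=-ny_2+n\varepsilon_ny_1 .
$$

This autonomous system satisfies Hypotheses 1.1–1.7 with any $\delta\in\,]0,\alpha[$, and $P_T^{1/2}L_T=L_T$ is closed.

Start at $s=1-1/n$ from the vector $(0,1)$ in the $n$th block. In the variables $\vartheta=n(t-s)$, $a=\varepsilon_ny_1$, $b=y_2$, $v=n^{-1/2}u$, the problem is to minimize

$$
\int_0^1|v|^2d\vartheta+\varepsilon_n^{-2}|a(1)|^2+|b(1)|^2,\qquad a'=-a+v,\quad b'=-b+a,\quad a(0)=0,\quad b(0)=1 .
$$

Here

$$
a(1)=\int_0^1e^{\vartheta-1}v\,d\vartheta,\qquad b(1)=e^{-1}+\int_0^1(1-\vartheta)e^{\vartheta-1}v\,d\vartheta .
$$

The optimal control $v_n$ therefore lies in the span of $e^\vartheta$ and $\vartheta e^\vartheta$. A suitable small fixed control with $a(1)=0$ has cost less than $e^{-2}$, independently of $n$. Hence the controls $v_n$ stay away from $0$.

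On this two-dimensional span, $v\mapsto\max_{[0,1/2]}|a|$ is a norm. It follows that the optimal states, whose initial values are unit vectors, satisfy

$$
\max_{[s,(s+1)/2]}|y|\ge c\,\varepsilon_n^{-1}=c\,n^{1/2-\alpha}\to\infty .
$$
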